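# Strategic Reneging in an M/M/1 Feedback Queue with Increasing Impatience

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an observable M/M/1 queue with arrival rate $\lambda$ and service rate $\mu$ in which each service attempt succeeds with probability $q\in(0,1)$. After a failure, a customer may go to the back of the queue or renege. For linear waiting costs and for exponentially discounted rewards, it is known that the option to renege can lower the equilibrium payoff.

Both of these payoffs are memoryless. We show that the effect is reversed in large systems when the waiting cost, or minus the logarithm of the discount factor, is a strictly convex, continuously differentiable function of time with polynomial growth. Symmetric equilibria in history-dependent strategies exist. As $\lambda,\mu\to\infty$ in a fixed ratio, the benefit from reneging is positive and bounded away from zero in every such equilibrium if $\mu q\le\lambda\le\mu$, and tends to zero otherwise. For $\mu q<\lambda\le\mu$, reneging multiplies the payoff by an unbounded factor.

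When customers also see how many of those present arrived before them, we find the common limit of all these equilibrium payoffs as $q$ subsequently tends to zero at a fixed load above one. For the waiting cost $t^d$, $d>1$, the limiting price of anarchy is at most $d/(d-1)$, and this constant is sharp.

## 1 Introduction

Since Naor (1969), it has been understood that self-interested customers overuse an observable queue. The loss is most severe in overload, where the queue grows until joining is barely worthwhile. Gilboa-Freedman, Hassin and Kerner (2014) showed that the price of anarchy in Naor's model is then unbounded. With linear waiting costs, efficiency can be restored by tolls or by suitable preemptive disciplines; see Hassin (1985) and Scarsini and Shmaya (2024).

Reneging becomes relevant when later arrivals can delay a customer. For processor sharing with linear costs, Assaf and Haviv (1990) studied the reneging game and Altman and Shimkin (1998) the joining game. Fackrell, Taylor and Wang (2021) analyzed both decisions in the Bernoulli feedback queue, and found that permitting reneging can reduce the equilibrium payoff. Taylor and Wang (2025) found the same paradox for exponentially discounted rewards, and gave a numerical method for other payoffs. In both papers, customers renege according to the threshold that they use on arrival. This is natural for linear costs and exponential discounting, under which time already spent does not affect preferences. For other payoffs it does, and the restriction is no longer justified.

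Convex waiting costs are a standard way to model growing impatience. Hassin and Haviv (1995), Haviv and Ritov (2001) and Shimkin and Mandelbaum (2004) derived equilibrium abandonment times under deadlines and nonlinear costs, but in unobservable first-come-first-served queues. Gromoll, Robert and Zwart (2008) obtained fluid limits for processor sharing with patience times that are given exogenously. We know of no earlier analysis of equilibrium welfare that combines observable queue lengths, delays caused by later arrivals, and age-dependent reneging.

In this paper, we carry out that analysis for the feedback queue. Following the papers above, we call the game without reneging the $N$-case and the game with reneging the $R$-case. In the $R$-case a customer may use everything she has observed since arriving. Her prospects depend on the ages and observations of everyone else, so the finite Markov chains used previously are not available. We instead derive properties that every symmetric equilibrium must have.

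Our results concern large systems, in which service is fast relative to customers' patience and the load $\rho=\lambda/(\mu q)$ is fixed. With memoryless payoffs, the effect of reneging vanishes at every load. With strictly increasing impatience, reneging gives a benefit that does not vanish exactly when $1\le\rho\le1/q$ (Theorem 3). At $\rho=1$, it achieves the social optimum in the limit if marginal impatience is unbounded. For $1<\rho\le1/q$, it preserves a positive fraction of the optimal payoff, all of which is lost in the $N$-case.

We then solve the overloaded game in the further limit $q\to0$, assuming that customers observe their rank in order of arrival (Theorem 4). The main step shows that the oldest customers cannot profit by trying to outlast the others. For fixed $q$ and $1<\rho\le1/q$, we prove that the payoff stays positive but do not identify a limit.

Section 2 defines the game. Sections 3 and 4 treat the $N$-case and the $R$-case, and Section 5 compares them. Section 6 deals with small $q$. The appendix proves that an equilibrium exists.

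## 2 Background and Preliminaries

Customers arrive in a Poisson stream of rate $\lambda$ to an initially empty system. The server works through the queue in order. Each attempt takes an exponential time with rate $\mu$, and succeeds with probability $q\in(0,1)$. We write $\beta=1-q$ and $\rho=\lambda/(\mu q)$. The number $G$ of attempts that a customer needs is hidden and geometric, with $\mathbb P(G>k)=\beta^k$.

Let $Q(t)$ be the number of customers present. A customer's *age* is the time since her arrival. A *round* is the period from her joining the back of the queue to the end of her next attempt. Her *seniors* are the customers present who arrived before her.

### 2.1 Payoffs

Fix $\kappa\ge0$ and put $\varphi(y)=\int_0^y e^{-\kappa s}\,ds$. Let $C(t)=\int_0^t c(s)\,ds$, where $c$ is continuous, nondecreasing, positive on $(0,\infty)$ and bounded by a polynomial. A customer who spends time $W$ in the system receives

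$$e^{-\kappa C(W)}\,\mathbf 1\{\text{she is served}\}-\varphi(C(W)).\tag{2.1}$$

In particular, balking yields zero. This covers two families of payoffs.

- If $\kappa=0$, the reward is one and the waiting cost is $C(W)$.
- If $\kappa=(1-v)/v$ with $0<v<1$, multiply (2.1) by $1-v$ and put $D=e^{-\kappa C}$. A served customer receives $D(W)-v$ and a reneging customer receives $vD(W)-v$. Thus $D$ is a discount function, and $v$ is an outside option that remains available but is discounted in the same way as the reward.

**Definition 1.** Impatience is *constant* if $c$ is constant, and *increasing* if $c$ is strictly increasing.

Constant impatience gives the linear payoff of Fackrell, Taylor and Wang (2021) and, with $v$ read as an outside option, the discounted payoff of Taylor and Wang (2025).

The payoff from being served at age $t$ is $F(t)=e^{-\kappa C(t)}-\varphi(C(t))$. It decreases strictly from $F(0)=1$ and is eventually negative. Let $E_j$ be an Erlang variable with $j$ phases of rate $\mu$, and let $j_{\max}$ be the largest $j\ge0$ with $\mathbb EF(E_j)\ge0$. An arrival who joins beyond position $j_{\max}$ has a negative expected payoff whatever anyone does. We therefore take such customers to balk, so that $Q\le j_{\max}$.

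By the law of large numbers, there are $\bar L$ and $\mu_0\ge2$, depending only on $\kappa$ and $C$, such that $j_{\max}\le\bar L\mu$ for $\mu\ge\mu_0$.

### 2.2 Strategies and equilibrium

In the $N$-case, a customer decides only on arrival. In the $R$-case, she also decides after each failure whether to join again. At each decision she observes her age and the position that she would take. Her *record* is the list of her observations so far, and a strategy gives her probability of joining as a measurable function of her record.

We say that *ranks are observed* if she also sees the number of her seniors at each decision. This assumption is needed only in Section 6. All other results hold with or without it.

If everyone uses a strategy $\sigma$, the system regenerates whenever an arrival finds it empty. Let $\mathbb E_i$ denote expectation when the $i$th arrival uses $\sigma'$ and all others use $\sigma$. Define

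$$\Phi(\sigma',\sigma)=\sum_{i\ge1}\mathbb E_i[\text{payoff of arrival }i;\ \text{she belongs to the first cycle}].$$

Dividing by the mean number of arrivals in a cycle under $\sigma$ gives the payoff of a typical customer, called the *tagged customer*, who uses $\sigma'$.

**Definition 2.** A strategy $\sigma$ is an *equilibrium* if $\Phi(\sigma,\sigma)\ge\Phi(\sigma',\sigma)$ for every $\sigma'$.

We denote the stationary individual payoff in equilibrium by $V$ in the $N$-case and by $\widehat V$ in the $R$-case. The stationary distribution of $Q$ is $(\pi_j)$. An expectation for the tagged customer equals $1/\lambda$ times the expected sum over arrivals in $[0,1]$ in the stationary system.

### 2.3 The gain from one attempt

Nobody leaves in the middle of a round. A round begun in position $j$ therefore has the distribution of $E_j$, whatever the past and whatever the strategies. Define

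$$u(y)=qe^{-\kappa y}-\varphi(y),\qquad w(a,L)=u\big(C(a+L)-C(a)\big),\qquad \Psi(a,j)=\mathbb E\,w(a,E_j).$$

The function $u$ is strictly decreasing, has Lipschitz constant at most $1+\kappa$, and has a unique zero $y_0>0$. Both $w$ and $\Psi$ are nonincreasing in their first argument and strictly decreasing in their second.

We call $e^{-\kappa C(a)}\Psi(a,j)$ the *gain* of an attempt begun at age $a$ in position $j$. Since $\varphi(y+\Delta)=\varphi(y)+e^{-\kappa y}\varphi(\Delta)$, the payoff (2.1) telescopes over rounds. Hence a customer's expected payoff is the expected sum of the gains of her attempts.

When considering a decision at age $a$, we *normalize* the current and later gains by dividing them by $e^{-\kappa C(a)}$. Each normalized gain is at most $q$, and $\mathbb E(qG)^2\le2$. For any event $B$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\text{sum of the positive normalized gains};\,B]\le\sqrt{2\,\mathbb P(B)}.\tag{2.2}$$

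This also holds conditionally on her record.

### 2.4 Large systems

We let $\mu\to\infty$ with $q,\rho,\kappa$ and $C$ fixed. Equivalently, the rates are fixed and $C(t)$ is replaced by $C(\theta t)$ with $\theta\to0$. An arbitrary equilibrium may be selected for each $\mu$. Uniformly for bounded $a$ and $j/\mu$,

$$\Psi(a,j)=w(a,j/\mu)+o(1).\tag{2.3}$$

Generate services by a Poisson process of potential completions with rate $\mu$. We call a time window *regular* if the following hold up to an error of $\mu^{2/3}$.

1. In every subinterval, the numbers of arrivals and potential completions equal their means.
2. In every run of consecutive actual completions, the number of successes is $q$ times the length of the run.
3. In every subinterval, the number of arrivals with $G>k$ equals its mean, for each $k$ up to a prescribed bound independent of $\mu$.

By Kolmogorov's maximal inequality, a window of fixed length is regular with probability tending to one, uniformly in the preceding history. Within a regular window, a round begun in position $j$ lasts $j/\mu+o(1)$.

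## 3 The Case Where Reneging Is Forbidden

Here a strategy is a list of joining probabilities $p_j$. Let $W_j$ be the sojourn time of a customer who joins in position $j$, and put $z_j=\mathbb EF(W_j)$.

**Lemma 1.** *An equilibrium exists. In every equilibrium there is an $m$ such that $p_1=\dots=p_m=1>p_{m+1}$ and $Q\le m+1$. Moreover, $z_{m+1}\le0$, and $z_m\ge0$ if $m\ge1$.*

*Proof.* The $z_j$ are continuous in $(p_j)$, so Kakutani's theorem gives an equilibrium. The other claims follow once $z_j$ is shown to be strictly decreasing in $j$.

We use the freezing coupling of Taylor and Wang (2025, Lemma 1). Start two systems with the tagged customer in positions $j<j'$. Run the second alone until she reaches position $j$, at which time it has at least $j$ customers. Then drive both by the same random variables. The queue lengths stay ordered, and the two rounds end together with the same outcome. After a failure, her position in the second system is again at least that in the first, and we repeat. This gives $W_j<W_{j'}$. ∎

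If every round lasted exactly $L$, a joining customer would expect

$$M(L)=\mathbb EF(GL)=\sum_{i\ge0}\beta^i e^{-\kappa C(iL)}w(iL,L).\tag{3.1}$$

This function is continuous and strictly decreasing, with a unique zero $L_N>0$. Its average $\overline M(L)=L^{-1}\int_0^LM(s)\,ds$, with $\overline M(0)=1$, is also strictly decreasing.

**Theorem 1.** *As $\mu\to\infty$, the payoff $V$ tends to $1$ if $\rho<1$, to $\overline M(L_N)$ if $\rho=1$, and to $0$ if $\rho>1$.*

*Proof.* Let $\overline W$ be the time taken by the first $G(m+1)$ potential completions after the tagged customer arrives. It is independent of her position, and it bounds $W_j$ for $j\le m+1$. Thus

$$\mathbb EF(\overline W)\le z_{m+1}\le0.\tag{3.2}$$

Since $m\le\bar L\mu$, the variable $\overline W$ has an exponential tail, uniformly in $\mu$. This supplies uniform integrability below, and (3.2) forces $m\to\infty$.

If $\rho<1$, then $\pi_j\le\rho^j$. The balking probability tends to zero, and so does $\mathbb EW=\mathbb EQ/\lambda$. Hence $V\to1$.

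If $\rho=1$, arrivals and successes balance, and arrivals are rejected only when $Q\ge m$. In a regular window, $Q$ therefore changes by $o(\mu)$. It follows that $z_j-M(j/\mu)\to0$ uniformly in $j\le m+1$, and Lemma 1 gives $m/\mu\to L_N$. Since $\pi_0=\dots=\pi_m\ge\pi_{m+1}$, we obtain $V=\sum_{j\le m}\pi_{j-1}z_j\to\overline M(L_N)$.

If $\rho>1$, the joining probability is $(1-\pi_0)/\rho$. Little's law and the geometric form of $\pi$ give

$$\mathbb E[\overline W-W;\text{ she joins}]=\frac{(1-\pi_0)(m+1)-\mathbb EQ}{\lambda}\le\frac{\mathbb E[m+1-Q]}{\lambda}\le\frac1{\lambda-\mu q}.$$

Using (3.2) and $|F'|\le(1+\kappa)c$, we have, for every $T$,

$$0\le V\le\mathbb E[F(W)-F(\overline W);\text{ she joins}]\le\frac{(1+\kappa)c(T)}{\lambda-\mu q}+\mathbb E[1-F(\overline W);\overline W>T].$$

Let $\mu\to\infty$ and then $T\to\infty$. ∎

## 4 The Case Where Reneging Is Allowed

**Theorem 2.** *The $R$-case has an equilibrium for all parameter values, whether or not ranks are observed.*

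The proof is in Appendix A.

A customer who deviates changes what the others observe, and their reactions may be complicated. Two deviations can be evaluated without knowing those reactions: leaving earlier, and making one extra attempt before leaving.

Let $J(a)$ be the largest $j$ with $\Psi(a,j)>0$, or zero if there is none. It is nonincreasing in $a$.

**Lemma 2.** *In every equilibrium, the following hold almost surely.*

1. *A customer of age $a$ joins whenever her position would be at most $J(a)$.*
2. *Whenever a customer joins, the expected sum of her current and later gains, given her record, is nonnegative.*

*Proof.* If (1) fails with positive probability, she improves by joining at those decisions and leaving at her next failure. If (2) fails with positive probability at her $k$th decision, she improves by leaving at the records where it fails. ∎

**Lemma 3.** *There is a constant $K$, depending only on $\kappa$ and $C$, with the following property for $\mu\ge\mu_0$. Whenever a customer joins in equilibrium, her remaining sojourn time $W'$ satisfies*

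$$\mathbb P(W'>t\mid\text{her record})\le Ke^{-t/K}.$$

*In particular, the stationary mean number of customers older than $t$ is at most $\lambda K^2e^{-t/K}$.*

*Proof.* By convexity, $C(a+W')-C(a)\ge C(W')$. Her normalized payoff from continuing, relative to leaving now, is thus at most $F(W')$. Lemma 2(2) gives $\mathbb E[F(W')\mid\text{record}]\ge0$. Choose $t_0$ with $F(t_0)=-\gamma<0$. Since $F\le1$, she departs within time $t_0$ with conditional probability at least $p=\gamma/(1+\gamma)$.

Divide her remaining sojourn into stages. A stage starts when she joins. It ends at her first service completion more than $t_0$ later, or at her departure if that comes first. Each stage is the last with conditional probability at least $p$. Its length is stochastically at most $t_0+E_{j_{\max}}$, and the exponential of this variable has mean at most $K_0=e^{t_0}4^{\bar L}$. Hence, for every $k$,

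$$\mathbb P(W'>t\mid\text{record})\le(1-p)^k+K_0^ke^{-t}.$$

Taking $k=\lfloor t/(2\log K_0)\rfloor$ proves the first claim. The mean number of customers older than $t$ is $\lambda\mathbb E(W-t)^+$, which gives the second. ∎

Let $b_j$ and $r_j$ be the stationary rates at which customers balk and renege when offered position $j$. Equating the rates of crossings between $j-1$ and $j$ gives

$$\lambda\pi_{j-1}-b_j=\mu q\pi_j+r_j,\qquad 0\le r_j\le\mu\beta\pi_j.\tag{4.1}$$

This identity does not require $Q$ to be a Markov process.

## 5 The Effect of Allowing Reneging

Define $L_1$ by $C(L_1)=y_0$. Then $w(0,L_1)=0$ and $J(0)/\mu\to L_1$. Also put $L_R=y_0/c(\infty)$, which is zero if $c$ is unbounded.

**Lemma 4.** *If $\rho<1$, then $\widehat V\to1$. If $\rho=1$, then $\widehat V\to\overline M(L_R)$.*

*Proof.* By (4.1), the tagged customer leaves unserved from position $j$ with probability $\pi_{j-1}-\pi_j/\rho$. In particular, $\pi_j\le\rho\pi_{j-1}$. The probability that she leaves unserved from a position above $i$ is therefore at most $\pi_i\le1/(i+1)$.

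Take $i=\lfloor\sqrt\mu\rfloor$. For fixed $T$, we have $\Psi(T,i)\to q$. For large $\mu$, she therefore cannot leave unserved from a position at most $i$ before age $T$. By Lemma 3, her probability of leaving unserved tends to zero.

If $\rho<1$, we also have $\mathbb EW=\mathbb EQ/\lambda\to0$. Payoffs are uniformly integrable by Lemma 3, so $\widehat V\to1$.

Now let $\rho=1$. The probability of leaving unserved equals $\pi_0$, so $\pi_0\to0$. In a fixed window, the mean numbers of unserved departures and unused potential completions are $o(\mu)$. By regularity, $Q$ changes by $o(\mu)$ in probability.

Let $L\le\bar L+1$ be the tagged customer's initial position divided by $\mu$. With probability tending to one, she stays until served, and each of any fixed number of her rounds lasts $L+o(1)$. Hence $\widehat V=\mathbb EM(L)+o(1)$. It remains to find the limiting distribution of $L$.

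If $L'>L_R$, choose $k$ with $w(kL',L')<0$. Apply Lemma 2(2) after her $k$th failure, on the event $L>L'$. The same approximation gives

$$0\le\mathbb E\Big[\sum_{i\ge k}\beta^ie^{-\kappa C(iL)}w(iL,L);\ L>L'\Big]+o(1).$$

Every summand is negative, and the first is bounded away from zero. Thus $\mathbb P(L>L')\to0$.

If $L''<L_R$, then for large $\mu$, all $a$ and all $j\le L''\mu$,

$$\Psi(a,j)\ge\mathbb E\,u(c(\infty)E_j)>0.$$

Nobody leaves unserved from these positions, so $\pi_j$ is constant for $j\le L''\mu$. Since $\pi$ is nonincreasing, $L$ converges in distribution to the uniform law on $[0,L_R]$, or to zero if $L_R=0$. ∎

**Lemma 5.** *If $\rho>1/q$, or if $\rho>1$ and impatience is constant, then $\widehat V\to0$.*

*Proof.* For $j\le J(0)$, we have $b_j=0$, so (4.1) gives $\pi_j\ge\rho q\,\pi_{j-1}$. Under constant impatience we also have $r_j=0$, so $\pi_j=\rho\pi_{j-1}$. In either case, $\pi_j$ grows geometrically up to $J(0)$. Hence $\mathbb P(Q\le(L_1-\delta)\mu)\to0$ for each $\delta>0$.

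Rounds begin in position $j$ at rate at most $\lambda\pi_{j-1}+\mu\pi_j$, and each has gain at most $\Psi(0,j)^+$. Therefore

$$0\le\limsup\widehat V\le\Big(1+\frac1{\rho q}\Big)w(0,L_1-\delta).$$

Since $\widehat V\ge0$, letting $\delta\to0$ completes the proof. ∎

For the remaining loads, suppose that impatience is increasing. A customer can make a single attempt when its gain is positive and balk otherwise, so $\widehat V\ge\sum_j\pi_{j-1}\Psi(0,j)^+$. To prove that $\liminf\widehat V>0$, it suffices to show that

$$\liminf\mathbb P(Q\le L\mu)>0\quad\text{for some }L<L_1.\tag{5.1}$$

Strict convexity gives $w(L_1,L_1)<0$. We write $\ell_i=L_1-i\delta$, where $\delta>0$ is fixed so that $\ell_4>0$ and $w(\ell_4,\ell_4)<0$.

**Lemma 6.** *If impatience is increasing and $1<\rho<1/q$, then (5.1) holds.*

*Proof.* Suppose that $\mathbb P(Q\le\ell_1\mu)\to0$ along a subsequence. The mean number of attempts per arrival is $\mu(1-\pi_0)/\lambda$, which tends to $1/(\rho q)$. It is at most $1+P_2/q$, where $P_2$ is the probability of making a second attempt. Thus $\liminf P_2\ge1/\rho-q>0$.

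Let $B$ be the event that the tagged customer is ever offered a position at most $\ell_1\mu$, or has a first round whose length is outside $[\ell_2,\bar L+1]$. The mean number of such offers is at most $(1+\mu/\lambda)\mathbb P(Q\le\ell_1\mu)$. Hence $\mathbb P(B)\to0$.

Outside $B$, all her gains after the first are negative. The gain of a second attempt is at most $-\gamma$, for some $\gamma>0$ independent of $\mu$. By (2.2), the expected sum of her gains after the first is at most

$$-\gamma\big(P_2-\mathbb P(B)\big)+\sqrt{2\,\mathbb P(B)}.$$

This is eventually negative, contradicting Lemma 2(2). ∎

**Lemma 7.** *If impatience is increasing and $\rho=1/q$, then (5.1) holds.*

*Proof.* Here $\lambda=\mu$. For large $\mu$ we have $J(0)>\ell_1\mu$, and arrivals always join in positions up to $J(0)$. A fall of $Q$ from at least $\ell_2\mu$ to below $\ell_3\mu$ thus requires an interval in which potential completions exceed arrivals by $\delta\mu-1$. By Kolmogorov's inequality, given any past,

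$$\mathbb P(\text{such a fall within time }t)\le\frac{8\mu t}{(\delta\mu-1)^2}.\tag{5.2}$$

*Step 1. If $L\ge\ell_2$ and $w(a,L)<0$, then for large $\mu$ nobody of age at least $a$ joins in a position at least $L\mu$.*

Suppose that a customer does so. Her current normalized gain is at most $w(a,L)+o(1)$. Let $B$ be the event that this round is shorter than $\ell_3$, or that $Q$ falls below $\ell_3\mu$ within time $T$, or that she stays for longer than $T$. By (5.2) and Lemma 3, $\mathbb P(B)\le Ke^{-T/K}+o(1)$. Outside $B$, her later gains are negative. For large $T$, (2.2) contradicts Lemma 2(2).

*Step 2. Customers rejoin in positions at least $\ell_2\mu$ at total rate $O(1)$.*

By Step 1 with $(a,L)=(\ell_4,\ell_2)$, such a customer has just finished a round shorter than $\ell_4$. Rounds this short that began in a position at least $\ell_3\mu$ occur at an exponentially small rate, by the Chernoff bound.

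Every other round in question contains the end of an upcrossing of $Q$ from below $\ell_3\mu$ to at least $\ell_2\mu$. Each upcrossing accounts for at most $j_{\max}=O(\mu)$ rounds. By (5.2), the time between the ends of successive upcrossings exceeds $\delta^2\mu/32$ with conditional probability at least $1/2$. Upcrossings therefore occur at rate $O(1/\mu)$, which proves the claim.

*Step 3. Conclusion.*

Let $s_j=\mu\beta\pi_j-r_j$ be the rate of rejoining in position $j$. Equation (4.1) becomes

$$\pi_j-\pi_{j-1}=(s_j-b_j)/\mu.$$

Thus $\pi$ is nondecreasing up to $J(0)$, and $\pi_j\le1/(\delta\mu)$ for $j\le\ell_2\mu$. Step 2 now gives $\pi_j\le K'/\mu$ for all $j$, with $K'$ independent of $\mu$.

For any $\eta>0$, Step 1 with $(a,L)=(0,L_1+\eta)$ gives $Q\le(L_1+\eta)\mu$ for large $\mu$. Hence $\mathbb P(Q>(L_1-\eta)\mu)\le2K'\eta+o(1)$. Taking $\eta$ small proves (5.1). ∎

**Theorem 3.** *Fix $q$, $\rho$ and a payoff (2.1). Let $\mu\to\infty$, selecting any equilibria in the $N$-case and the $R$-case.*

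*If impatience is constant, then $\widehat V-V\to0$ at every load.*

*If impatience is increasing, then $L_R<L_N$ and the payoffs behave as follows.*

| Load | $N$-case | $R$-case |
|---|---|---|
| $\rho<1$ | $V\to1$ | $\widehat V\to1$ |
| $\rho=1$ | $V\to\overline M(L_N)$ | $\widehat V\to\overline M(L_R)>\overline M(L_N)$ |
| $1<\rho\le1/q$ | $V\to0$ | $\liminf\widehat V>0$ |
| $\rho>1/q$ | $V\to0$ | $\widehat V\to0$ |

*In particular, $\liminf(\widehat V-V)>0$ when $\mu q\le\lambda\le\mu$, and $\widehat V-V\to0$ otherwise.*

*Proof.* At $L=L_R$, every term of (3.1) is zero under constant impatience and positive under increasing impatience. Hence $L_R=L_N$ in the first case and $L_R<L_N$ in the second. The rest follows from Theorem 1 and Lemmas 4–7. ∎

For example, take $\kappa=0$, $C(t)=t^d$ with $d>1$, and $\rho=1$. Then $M(L)=1-(L/L_N)^d$, so $V\to d/(d+1)$. In contrast, $\widehat V\to1$, the largest possible payoff.

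Theorem 3 also compares servers that have the same capacity $\mu q$.

**Paradox 1.** *Suppose that impatience is increasing, reneging is allowed and $\rho>1$. In a large system, a server with $q\le1/\rho$ leaves customers a payoff bounded away from zero. A more reliable server with the same capacity and $q>1/\rho$ leaves them a payoff that tends to zero.*

When $\lambda>\mu$, first attempts alone exceed what the server can handle, and the queue grows until it deters newcomers. When $\lambda\le\mu$, it need only deter customers who have already waited. They are more impatient, so a shorter queue suffices.

## 6 The Equilibrium When Failures Are Frequent

Throughout this section, $\rho>1$ is fixed, impatience is increasing and ranks are observed. We first let $\mu\to\infty$ and then let $q\to0$. The symbols $o(1)$ and $o(n)$ refer to the first limit, and $o(q)$ to the second. Put $n=\mu q$ and $X(t)=Q(t)/n$.

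Define $h$, $A$ and $x^*$ by

$$h=\log\frac{\rho}{\rho-1},\qquad A\,c(A)=h,\qquad x^*=\frac1{c(A)}=\frac Ah.\tag{6.1}$$

The number $A$ is unique because $a\,c(a)$ increases from zero to infinity.

To interpret (6.1), suppose that $X$ stays at $x^*$. Each customer then succeeds at rate about $1/x^*$. She should leave when her marginal cost reaches this rate, as in the hazard-rate rules of Haviv and Ritov (2001) and Shimkin and Mandelbaum (2004). This happens at age $A$, and the fraction served is $1-e^{-A/x^*}=1/\rho$. The last equation is the deterministic-patience case of the fixed point in Gromoll, Robert and Zwart (2008). We show that every equilibrium approaches this state.

Uniformly for bounded $a$ and $x$,

$$w(a,qx)=q\big(1-x\,c(a)\big)+o(q).\tag{6.2}$$

Lemma 2(1) therefore tells us when customers stay. It is harder to show that they leave, because a customer might accept a loss in the hope that others will leave first. The next lemma excludes this for the oldest customers. Put

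$$\varepsilon=q^{2/3},\qquad H=\log^2(1/q).$$

**Lemma 8.** *Fix $x_1>x^*$. For small $q$ and then large $\mu$, the following holds in every equilibrium. No customer with age in $[A,H]$ and at most $\varepsilon n$ seniors joins in a position at least $x_1n$.*

*Proof.* Suppose that the tagged customer does so with positive probability at some decision, and condition on this event. Call the time of the decision zero, and let $a$ be her age. By (2.3) and (6.2), her normalized gain is at most $-\gamma q$, where $\gamma=(x_1c(A)-1)/2>0$. We show that later gains cannot make up this loss.

Put $\bar c=1+c(2H+1)$, which is bounded by a power of $\log(1/q)$, and $\underline x=1/(2(1+\kappa)\bar c)$. For $b\in[A,2H]$, the Lipschitz bound on $u$ gives $w(b,q\underline x)\ge q/2$. Hence

$$\lfloor\underline xn\rfloor\le J(b)<\lceil x_1n\rceil.$$

Since $\Psi(b,J(b)+1)\le0$, the same Lipschitz bound and (2.3) give

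$$\Psi(b,j)^+\le(1+\kappa)\,\bar c\,q\,\frac{(J(b)-j)^+}{n}+o(1).\tag{6.3}$$

Let $B$ be the event that $[0,H]$ is not regular or that she is still present at time $H$. We work outside $B$. Let $S(s,t]$ count her seniors who renege in $(s,t]\cap(0,\infty)$. There are at most $\varepsilon n$ of them in all.

Consider a time $t$ at which she is present and $Q(t)<J(a+t)$. Let $s$ be the last time up to $t$ at which $Q$ fell below the fixed level $J(a+t)$. A customer who arrived after her has age at most $a+t$ throughout $[0,t]$. By Lemma 2(1), if such a customer balks or reneges, at least $J(a+t)$ customers remain. No such departure can therefore occur in $(s,t]$. Regularity gives

$$J(a+t)-Q(t)\le S(s,t]-(\rho-1)n(t-s)+o(n).$$

Put $\tau=\varepsilon/(\rho-1)$. If $t-s>\tau$, the right side is at most $o(n)$. Thus, at every time at which she is present,

$$\big(J(a+t)-Q(t)\big)^+\le S(t-\tau,t]+o(n).\tag{6.4}$$

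In particular, $X(t)\ge\underline x-\varepsilon-o(1)$, so each of her rounds lasts at least $q\underline x/2$. The number of her decisions is then bounded independently of $\mu$. When we sum (6.4) over these decisions, each senior is counted at most $1+2\tau/(q\underline x)$ times. By (6.3), her later normalized gains total at most

$$(1+\kappa)\,\bar c\,q\,\varepsilon\Big(1+\frac{2\tau}{q\underline x}\Big)+o(1)=O(\bar c^{\,2}q^{4/3})+o(1).$$

By Lemma 3 and (2.2), the event $B$ contributes at most $\sqrt{2Ke^{-H/K}}+o(1)$. Both $\bar c^{\,2}q^{4/3}$ and $e^{-H/(2K)}$ are $o(q)$. Her expected total is therefore at most $-\gamma q+o(q)+o(1)$, which contradicts Lemma 2(2). ∎

The choice of $\varepsilon$ serves two purposes. Since $\varepsilon^2\ll q$, the oldest $\varepsilon n$ customers cannot profit by waiting for one another. Since $\varepsilon\gg q$, their departures outnumber the arrivals during a round.

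**Lemma 9.** *For all $\delta>0$ and $T_1>0$, the stationary system satisfies*

$$\lim_{q\to0}\ \limsup_{\mu\to\infty}\ \sup_{\text{equilibria}}\ \mathbb P\Big(\sup_{0\le t\le T_1}|X(t)-x^*|>\delta\Big)=0.$$

*Proof.* Put

$$\Gamma_a(x)=\rho\int_0^ae^{-b/x}\,db.$$

This function is increasing in $x$, and $\Gamma_a(x)-x$ has the sign of $a/h-x$.

*Upper bound.* Fix $x_1>x^*$ and a window $[0,T]$. By Lemma 3, $\mathbb EX(0)\le\rho K^2$. The mean number of customers older than $H-T$ at time zero is at most $\rho nK^2e^{-(H-T)/K}$, which is a vanishing fraction of $\varepsilon n$ as $q\to0$.

Choose $\bar x$ large, then $q$ small, then $\mu$ large. By Markov's inequality, the following hold outside an event of arbitrarily small probability:

- the window is regular;
- $X\le\bar x$ throughout the window;
- at most $\varepsilon n/5$ customers have age above $H$ at some time in the window.

Let $nY(t)$ count the customers younger than $A$. We claim that, for $1\le t\le T$,

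$$Y\le y\text{ on }[t-1,t]\quad\Longrightarrow\quad X(t)\le\max(x_1,y)+2\varepsilon.\tag{6.5}$$

Put $x'=\max(x_1,y)+\varepsilon$ and $\Delta=2q\bar x$, and consider $[s,s+\Delta]\subset[t-1,t]$. At most $\varepsilon n/4$ customers arrive in this interval, and everyone present at time $s$ completes an attempt in it.

If $X\le x'$ somewhere in the interval, then $X(s+\Delta)\le x'+\varepsilon/4$. Otherwise, the $\lfloor\varepsilon n\rfloor$ oldest customers at time $s$ have age at least $A$. By Lemma 8, all but at most $\varepsilon n/5$ of them depart in the interval. In both cases,

$$X(s+\Delta)\le\max\big(x'+\varepsilon/4,\ X(s)-\varepsilon/2\big).$$

Iterating $\lceil2\bar x/\varepsilon\rceil$ times takes time $O(q^{1/3})<1$. This proves (6.5).

For $t\ge A$, counting arrivals gives $Y(t)\le\rho A+o(1)$. Suppose in addition that $X\le x$ on $[t-A,t]$. Rounds begun in that period last at most $qx+o(1)$. A customer of age $b<A$ who is still present has therefore failed at least $b/(qx)-1-o(1)$ times. By regularity,

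$$Y(t)\le\rho\int_0^A\beta^{\,b/(qx)-1}\,db+o(1)\le\Gamma_A(x)/\beta+o(1).\tag{6.6}$$

Let $\xi_0=\max(x_1,\rho A)+1$. Choose $\eta\in(0,1)$ so small that $x-\Gamma_A(x)\ge2\eta$ on $[x_1,\xi_0]$, and define

$$\xi_{i+1}=\max\big(x_1,\Gamma_A(\xi_i)\big)+\eta.$$

For small $q$, (6.5) and (6.6) show inductively that $X\le\xi_i$ on $[(i+1)(A+1),T]$. Since $\xi_{i+1}\le\max(x_1+\eta,\xi_i-\eta)$, the bound reaches $x_1+\eta$ in a number of steps that does not depend on $T$, $\bar x$ or $q$. We may thus choose $T$ at the outset to leave a further interval of length $T_1$. As $x_1-x^*$ and $\eta$ can be arbitrarily small, stationarity gives the upper bound.

*Lower bound.* Fix $0<a<A$, and choose $x_2>x^*$ with $x_2c(a)<1$. By the upper bound, we may assume that $X\le x_2$ on a regular window $[0,T]$ of any prescribed length. By (6.2) and Lemma 2(1), nobody of age at most $a$ leaves unserved in this window. Comparing arrivals with successes gives $X(t)\ge(\rho-1)a-o(1)$ for $t\ge a$.

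If $X\ge x>0$ on $[t-a,t]$, a customer who arrived at time $t-b$, with $b\le a$, has completed at most $b/(qx)+o(1)$ attempts by time $t$. She is still present if $G$ exceeds this number. Hence

$$X(t)\ge\rho\int_0^a\beta^{\,b/(qx)}\,db-o(1).$$

The first term tends to $\Gamma_a(x)$ as $q\to0$, and $\Gamma_a(x)>x$ for $x<a/h$. A fixed number of iterations therefore brings the lower bound as close to $a/h$ as we wish. Finally, let $a\uparrow A$. ∎

**Theorem 4.** *Suppose that $\rho>1$, impatience is increasing and ranks are observed. With $A$ as in (6.1), put*

$$V^*=\int_0^A e^{-a\,c(A)-\kappa C(a)}\big(c(A)-c(a)\big)\,da.$$

*Then*

$$\lim_{q\to0}\ \limsup_{\mu\to\infty}\ \sup_{\text{equilibria}}\ |\widehat V-V^*|=0.$$

*Proof.* Let $g_k$ be the gain offered to the tagged customer after $k$ failures, and let $k_1$ be the first $k$ with $g_k\le0$. The sums below run over the decisions that she reaches. By Lemma 2(1) she joins at every decision before $k_1$, and she is free to leave at $k_1$. Hence

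$$\mathbb E\sum_{k<k_1}g_k\ \le\ \widehat V\ \le\ \mathbb E\sum_kg_k^+.\tag{6.7}$$

Put $f(a)=e^{-\kappa C(a)}(1-x^*c(a))$, which is positive for $a<A$ and negative for $a>A$. Define

$$Z=q\sum_{0\le k<G}f(kqx^*)^+\le qG.$$

Let $B$ be the event that she stays beyond age $T_1$, or that the period of length $T_1$ after her arrival is not regular, or that $|X-x^*|>\delta$ at some time in that period. By Lemmas 3 and 9, the limit superior of $\mathbb P(B)$ in our iterated limit is at most $Ke^{-T_1/K}$.

Outside $B$, each of her rounds lasts $q(x^*+O(\delta))+o(1)$, and she makes $O(T_1/q)$ decisions. By (2.3) and (6.2), $g_k/q$ differs from $f(kqx^*)$ by an error that vanishes uniformly as $\mu\to\infty$, $q\to0$ and $\delta\to0$ in turn. In particular, $g_k$ stays positive until $kqx^*$ is close to $A$. The left sum in (6.7) is thus at least $Z$, and the right sum at most $Z$, up to errors that vanish in these limits.

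The contributions of $B$ to both sums and to $Z$ are at most $\sqrt{2\,\mathbb P(B)}$, and vanish when we finally let $T_1\to\infty$. It remains to observe that, as $q\to0$,

$$\mathbb EZ=q\sum_{k\ge0}\beta^kf(kqx^*)^+\longrightarrow\int_0^he^{-s}f(sx^*)\,ds=V^*.\qquad∎$$

No admission or removal policy yields more than $1/\rho$ per arrival. Indeed, payoffs are at most $\mathbf 1\{\text{served}\}$, and successes occur at rate at most $\mu q$. The admission threshold $\lfloor\sqrt\mu\rfloor$ attains this value as $\mu\to\infty$. The price of anarchy, which is the ratio of the optimal payoff to the worst equilibrium payoff, therefore tends to $1/(\rho V^*)$ in the limit of Theorem 4.

**Corollary 1.** *In the setting of Theorem 4, let $\kappa=0$ and suppose that $t\,c(t)\ge d\,C(t)$ for all $t$, where $d>1$. At every load $\rho>1$, the limiting price of anarchy is at most $d/(d-1)$. For $C(t)=t^d$, it tends to $d/(d-1)$ as $\rho\to\infty$.*

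*Proof.* By (6.1), $\rho\,c(A)e^{-a\,c(A)}$ is a decreasing probability density on $[0,A]$. The mean of the decreasing function $1-c(a)/c(A)$ under this density is $\rho V^*$. Chebyshev's integral inequality gives

$$\rho V^*\ge\frac1A\int_0^A\Big(1-\frac{c(a)}{c(A)}\Big)da=1-\frac{C(A)}{A\,c(A)}\ge1-\frac1d.$$

For $C(t)=t^d$,

$$\rho V^*=\rho h\int_0^1e^{-hs}(1-s^{d-1})\,ds.$$

As $\rho\to\infty$, we have $h\to0$ and $\rho h\to1$, so this tends to $1-1/d$. ∎

For quadratic waiting costs, the formula reduces to $\rho V^*=\rho-1/h$. Table 6.1 gives some values.

| $\rho$ | $1.1$ | $1.5$ | $2$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|
| $N$-case | $0$ | $0$ | $0$ | $0$ | $0$ |
| $R$-case | $0.683$ | $0.590$ | $0.557$ | $0.519$ | $0.5$ |

**Table 6.1:** The fraction of the optimal payoff attained in equilibrium, in the limit of Theorem 4, for $\kappa=0$ and $C(t)=t^2$.

## Appendix A: Existence of an equilibrium

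We prove Theorem 2. The continuity argument adapts the absolute-continuity idea of Milgrom and Weber (1985) to a regeneration cycle.

*The strategy space.* After $k$ failures, a record consists of $k$ ages and finitely many bounded integers. Give the set $\Omega_k$ of such records the product of Lebesgue and counting measures. Represent a strategy by the functions $\sigma_k$ on $\Omega_k$ that give the probability of choosing to join at all the decisions $0,\dots,k$. These satisfy

$$1=\sigma_{-1}\ge\sigma_0\ge\sigma_1\ge\dots\ge0$$

along each record, with $\sigma_0=0$ beyond position $j_{\max}$. Conversely, any such sequence defines a strategy through the ratios $\sigma_k/\sigma_{k-1}$.

Identify functions that agree almost everywhere. The resulting set $\Sigma$ is convex, compact and metrizable in the product of the weak-star topologies of the spaces $L^\infty(\Omega_k)$.

*Continuity of $\Phi$.* A *pattern* lists the arrivals, successes, failures and decisions of a cycle in order, without their times. It determines every position and rank. For a fixed pattern, use as coordinates the arrival times after the first, together with each customer's ages at her own service completions.

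The density of these coordinates is the product of an exponentially decaying function that does not depend on the strategies and one factor for each customer. Her factor is $\sigma_k$ if she is served after decision $k$, and $\sigma_{k-1}-\sigma_k$ if she leaves at decision $k$. For the deviating customer, $\sigma'$ replaces $\sigma$.

Different customers' factors depend on disjoint sets of coordinates. The contribution of the pattern to $\Phi$ is therefore a finite sum of integrals

$$\int R(\omega_1,\dots,\omega_p)\prod_{i=1}^pf_i(\omega_i)\,d\omega_1\cdots d\omega_p,\qquad R\in L^1,\quad 0\le f_i\le1.$$

Such an integral is jointly weak-star continuous in the $f_i$. This is immediate if $R$ is a finite sum of products of integrable functions of the separate blocks, and such sums are dense in $L^1$.

Let $\nu$ be the number of events in a cycle. A run of at most $j_{\max}$ successes without an arrival empties the system, so $\nu$ has a geometric tail, uniformly over strategies. Each sojourn is bounded by the time of $Gj_{\max}$ potential completions, so payoffs have uniformly bounded second moments. By the Cauchy–Schwarz inequality, patterns of length greater than $m$ contribute at most a constant times

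$$\sum_{i\ge1}\mathbb P_i\big(\nu>\max(m,i-1)\big)^{1/2}.$$

This tends to zero uniformly as $m\to\infty$. Hence $\Phi$ is continuous on $\Sigma\times\Sigma$. It is also affine in its first argument.

*The fixed point.* The best-response correspondence on $\Sigma$ thus has a closed graph and nonempty convex values. By Glicksberg (1952), any such correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. This fixed point is an equilibrium. ∎
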